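# Sharp Horizon Dependence in the Finite Sample Analysis of Open-loop Subspace Identification Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace identification methods (SIMs) depend on a past horizon $p$ and a future horizon $f$. Existing finite sample bounds grow polynomially with both and require $p$ to grow with the sample size $N$, so they never reach the rate $N^{-1/2}$. We follow the error through the three steps of an open-loop SIM one block at a time. For a system with $m$ inputs and outputs in total, the error in the system matrices is shown to be at most of order $\sqrt{(m+\log(1/\delta))/N}+(p+f)m/N+b_p$ with probability $1-\delta$. For white inputs, the truncation bias $b_p$ is zero for the MOESP type realization and quadratic in the neglected predictor tail for the CVA type. The result covers PARSIM and the projection method, five standard weightings, and colored inputs. Its burn-in time is nearly linear in the horizons. Lower bounds show that each of the three terms is attained.

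## I. Introduction

Subspace identification methods (SIMs) compute a state-space model from data by linear regression and a singular value decomposition (SVD). The best known open-loop variants include CVA [2], N4SID [3], MOESP [4] and PARSIM [5]. All of them regress $f$ future outputs on $p$ past inputs and outputs. Short horizons discard information, and long horizons introduce many parameters. A finite sample theory should say how much either choice costs. This paper determines that cost for the family of algorithms analyzed by He, Ziemann, Rojas, Qin and Hjalmarsson [1].

### A. Related Work

In the asymptotic regime, MOESP type estimates are consistent and asymptotically normal with fixed horizons under a rank condition [6], [7]. The reason is that a finite past determines a finite-window Kalman state [3]. For CVA type estimates, asymptotic normality holds when $p$ grows slowly with $N$ [8]. These results are not uniform in the horizons or dimensions, and they give no burn-in time.

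In the non-asymptotic regime, Ho–Kalman type algorithms are treated in [9]–[12]. Lee [11] obtains an impulse response bound that is logarithmic in the Hankel size when there is no process noise, but his bound on the system matrices contains the square root of that size. Analyses that regress on past outputs suppress the truncation bias by letting $p$ grow like $\log N$ [10], [12], [13]. Zhou and Tu [14] use a second-order expansion to match the central limit scaling, for fully observed systems.

The closest work is [1], which covers PARSIM with data-dependent weightings and two realization algorithms. Let $d=p(n_u+n_y)+fn_u$. Up to system constants and norms of the weightings, Theorems 4.2 and 5.1–5.3 of [1] bound the error in the system matrices by a quantity of order at least

$$\sqrt{n_x f\,d\log(df/\delta)/N}.$$

They require white inputs, a burn-in time at least quadratic in the horizons, and a past horizon that makes the predictor tail of order $N^{-3}$. To our knowledge, these are the best available bounds for this family.

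We borrow several tools. Bounding a sample covariance through a Toeplitz symbol is a known device [15], [16]. Off-diagonal decay of inverse matrices is classical [17], [18]. Bilinear forms of empirical spectral projectors are known to be more accurate than the projectors themselves for independent data [19]. Our addition is a class of error bounds that is preserved by every operation in a SIM, including the triangular regression of PARSIM.

### B. Contributions

(1) We prove that, up to a conditioning factor, the error in the system matrices is at most

$$\sqrt{\frac{n_u+n_y+\log(1/\delta)}{N}}+\frac{(p+f)(n_u+n_y)}{N}+b_p ,$$

where $b_p$ is a truncation bias (Theorems 5.2 and 5.3). The leading term contains neither the horizons nor $\log N$. The burn-in time is linear in $p+f$ up to logarithms.

(2) We remove the assumption linking $p$ to $N$, and we allow colored inputs. For white inputs, $b_p=0$ for the MOESP type realization and $b_p=\|A_K^p\|\|A_K^{p-1}\|$ for the CVA type, where $A_K$ is the predictor matrix. For colored inputs, $b_p=\|A_K^p\|$.

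(3) We show that no term can be improved for the family as a whole (Theorem 5.4). The first is the minimax rate. The second is incurred by both realization algorithms, and the quadratic bias is incurred by the CVA type.

### C. Structure

Section II states the problem and Section III recalls the algorithms. Section IV analyzes the regression step. Section V treats the SVD, the system matrices and the lower bounds. Sections VI and VII discuss the results and conclude. The proofs are in the Appendix.

### D. Notations

(1) $\|X\|$ is the spectral norm, $\sigma_n(X)$ the $n$-th singular value, and $X^\dagger$ the pseudo-inverse. For random $X$, $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. Semicolons denote vertical stacking.

(2) $c,c_0,c_1,\dots$ are positive universal constants. With $\kappa\ge2$ from Assumption 2.1, $a\lesssim b$ means $a\le\kappa^cb$. The hidden factor thus has no other dependence on dimensions, horizons, $N$ or $\delta$. We write $O(b)$ for a matrix of norm $\lesssim b$, and $M\gtrsim I$ for $\lambda_{\min}(M)\gtrsim1$.

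## II. Problem Formulation

### A. Models and Assumptions

The data are generated by

$$x_{k+1}=Ax_k+Bu_k+K\Sigma_e^{1/2}e_k,\qquad y_k=Cx_k+\Sigma_e^{1/2}e_k,\qquad x_1=0, \tag{1}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. The order $n_x$ is known, and $n_u=0$ is allowed. Put

$$A_K=A-KC,\quad w_k=(y_k;u_k),\quad m=n_u+n_y,\quad h=p+f.$$

We observe $w_1,\dots,w_{\bar N}$, where $\bar N=N+h-1$. Let $z_t=(w_{t-p};\dots;w_{t-1})$. Iterating $x_{k+1}=A_Kx_k+[K\ B]w_k$ gives

$$x_t=L_pz_t+A_K^px_{t-p},\qquad L_p=\big[A_K^{p-1}[K\ B]\ \cdots\ [K\ B]\big]. \tag{2}$$

Let $\Gamma_f=(C;CA;\dots;CA^{f-1})$. We write $\bar{\mathbb E}$ for expectation under the stationary version of (1), and set $\Omega_p=\bar{\mathbb E}[x_tz_t^\top]$.

**Assumption 2.1.** For some $\kappa\ge2$:

1. $\|A^k\|,\|A_K^k\|\le\kappa e^{-k/\kappa}$ for $k\ge0$, and $B,C,K,\Sigma_e,\Sigma_e^{-1}$ have norm at most $\kappa$.
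2. The $e_k$ are i.i.d. $\mathcal N(0,I)$.
3. The input is a centered stationary Gaussian process independent of $\{e_k\}$. Its autocovariances satisfy $\|R_u(j)\|\le\kappa e^{-|j|/\kappa}$ and $\sum_jR_u(j)e^{-\mathrm ij\omega}\succcurlyeq I/\kappa$ for all $\omega$.
4. $f\ge2$, $p\ge1$, $\sigma_{n_x}(\Gamma_{f-1})\ge1/\kappa$ and $\sigma_{n_x}(\Omega_p)\ge1/\kappa$.

The input is *white* if it is absent or $R_u(j)=0$ for $j\neq0$. Otherwise it is *colored*.

**Remark 1.** The setting of [1] has a white input, stable $A$ and $A_K$, observable $(A,C)$ and controllable $(A,[B\ K])$. Every such system satisfies Assumption 2.1 with one $\kappa$ for all $f>n_x$ and $p\ge n_x$.

Only $\Omega_p$ needs an argument. We have $\bar{\mathbb E}[x_tw_{t-j}^\top]=A^{j-1}\bar{\mathbb E}[x_{t+1}w_t^\top]$. If $v^\top\Omega_{n_x}=0$, the Cayley–Hamilton theorem shows that $v^\top x_t$ is uncorrelated with the entire past. Letting $p\to\infty$ in (2) gives $v^\top x_t=0$, so $v=0$ by controllability. Finally, both singular values in item 4 are nondecreasing in the horizons.

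### B. Problem Formulation

For estimates $\hat A,\hat B,\hat C$ and a nonsingular matrix $T$, define

$$\operatorname{err}(T)=\max\big\{\|\hat A-T^{-1}AT\|,\ \|\hat B-T^{-1}B\|,\ \|\hat C-CT\|\big\}.$$

**Problem 1.** Given $0<\delta<1$, bound $\operatorname{err}(T)$ with probability $1-\delta$ for a well-conditioned $T$, with the correct dependence on $N$, $\delta$, $m$, $p$ and $f$.

This is Problem 1 of [1] with the added demand of sharpness. Let $q=2+\log(1/\delta)$. Our bounds use the quantities

$$\alpha=\sqrt{\frac{m+q}{N}},\qquad \beta=\sqrt{\frac{hm+q}{N}},\qquad \eta=\sqrt{\frac{h(m+q+\log h)}{N}},$$

$$\bar\eta=\eta\log(2f),\qquad \epsilon=\alpha+\frac{hm}{N},\qquad \tau_p=\begin{cases}0,&\text{white input},\\ \|A_K^p\|,&\text{colored input}.\end{cases}$$

## III. A Recap of Subspace Identification Methods

We use the algorithms of [1], with the past data ordered by time. Each data matrix has one column for each $t=p+1,\dots,p+N$. The columns of $Z_p$, $Z_p^+$, $Y_{f1}$ and $U_{f1}$ are $z_t$, $z_{t+1}$, $y_t$ and $u_t$. Those of $Y_f$ and $U_f$ are $(y_t;\dots;y_{t+f-1})$ and $(u_t;\dots;u_{t+f-1})$.

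### A. Step 1: Regression

For $i=0,\dots,f-1$, PARSIM regresses $y_{t+i}$ on $(z_t;u_t;\dots;u_{t+i})$ by least squares. The projection method uses all $f$ future inputs in every regression. In both cases, $\hat{\mathcal H}$ stacks the $f$ coefficients of $z_t$.

### B. Step 2: Weighted SVD

Let $\hat U_1\hat\Lambda_1\hat V_1^\top$ be the rank-$n_x$ truncated SVD of $W_1\hat{\mathcal H}W_2$, and set

$$\hat\Gamma=W_1^{-1}\hat U_1\hat\Lambda_1^{1/2},\qquad \hat L=\hat\Lambda_1^{1/2}\hat V_1^\top W_2^{-1}. \tag{3}$$

With $\Pi=I-U_f^\dagger U_f$, put $\hat\Sigma_z=Z_pZ_p^\top/N$, $\hat\Sigma_{z|u}=Z_p\Pi Z_p^\top/N$ and $\hat\Sigma_{y|u}=Y_f\Pi Y_f^\top/N$.

**Table I. Weighting matrices**

| Method | $W_1$ | $W_2$ |
|---|---|---|
| OKID | $I$ | $I$ |
| N4SID | $I$ | $\hat\Sigma_z^{1/2}$ |
| MOESP | $I$ | $\hat\Sigma_{z\vert u}^{1/2}$ |
| IVM | $\hat\Sigma_{y\vert u}^{-1/2}$ | $\hat\Sigma_{z\vert u}\hat\Sigma_z^{-1/2}$ |
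| CVA | $\hat\Sigma_{y\vert u}^{-1/2}$ | $\hat\Sigma_{z\vert u}^{1/2}$ |

### C. Step 3: Realization

The CVA type realization regresses on estimated states:

$$\hat C=Y_{f1}(\hat LZ_p)^\dagger,\qquad [\hat A\ \hat B]=\hat LZ_p^+\,(\hat LZ_p;U_{f1})^\dagger. \tag{4}$$

The MOESP type realization takes $\hat C$ to be the first block row of $\hat\Gamma$, takes $\hat B$ to be the last $n_u$ columns of $\hat L$, and sets

$$\hat A=(\hat\Gamma^-)^\dagger\hat\Gamma^+. \tag{5}$$

Here $\hat\Gamma^-$ omits the last block row of $\hat\Gamma$, and $\hat\Gamma^+$ omits the first.

### D. Roadmap Ahead

Every estimate above is a function of one sample covariance matrix. Its error is of order $\eta$ in norm, $\beta$ in a block row, and $\alpha$ in a single block. We keep track of all three scales through Steps 1–3.

The system matrices are single blocks. Their linear error is an exponentially weighted sum of block errors, and so has order $\alpha$. Each nonlinear remainder begins with a block row and ends with a block column, and so has order $\beta^2$. The truncation bias is then computed separately from the stationary covariances.

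## IV. Finite Sample Analysis of ARX Models

Let $\zeta_k=(w_k;\dots;w_{k+h-1})$, and define

$$\hat\Sigma=\frac1N\sum_{k=1}^N\zeta_k\zeta_k^\top,\qquad \Sigma=\bar{\mathbb E}[\zeta_k\zeta_k^\top],\qquad \Delta=\hat\Sigma-\Sigma .$$

We attach an integer *label* to each coordinate. With $t=k+p$, the coordinates of $w_{t+j}$ have label $j\in\{-p,\dots,f-1\}$. State coordinates have label $0$. The block $M_{ij}$ of a matrix consists of the rows labeled $i$ and the columns labeled $j$. Block rows and columns are denoted $M_{i\cdot}$ and $M_{\cdot j}$.

A deterministic matrix is *local* if $\|M_{ij}\|\le\mu e^{-|i-j|/\mu}$ for some $1\le\mu\lesssim1$.

### A. Persistence of Excitation

**Definition 4.1.** The *burn-in condition* is

$$N\ge\kappa^{c_0}\,h\,(m+q+\log h)\log^2(2f),\qquad \tau_p\le\kappa^{-c_0}, \tag{6}$$

where $c_0$ is a sufficiently large universal constant.

The second inequality always holds for white inputs. For colored inputs it holds once $p\ge(c_0+1)\kappa\log\kappa$, whatever $N$ is. Under (6), $\alpha\le\beta\le\eta\le\bar\eta\le\kappa^{-c_0/2}$ and $\beta^2\le\epsilon$.

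**Lemma 1.** Under Assumption 2.1, $\Sigma$ is local and $\Sigma\gtrsim I$. For any $q\ge2$ such that $\eta\le1$, and all $i,j$,

$$\|\Delta_{ij}\|_{2q}\lesssim\alpha,\qquad \|\Delta_{i\cdot}\|_{2q}\lesssim\beta,\qquad \|\Delta\|_{2q}\lesssim\eta .$$

*Proof.* See Appendix A.

For any random matrix $X$, Markov's inequality gives

$$\mathbb P\big(\|X\|>e^2\|X\|_q\big)\le e^{-2q}\le\delta/50. \tag{7}$$

The event $\mathcal E=\{\|\Delta\|\le e^2\|\Delta\|_{2q}\}$ therefore has probability at least $1-\delta/50$. Under (6), $\hat\Sigma\gtrsim I$ on $\mathcal E$. This is the persistence of excitation that we need.

### B. Propagation of Errors

**Definition 4.2.** A random matrix $\hat M$, defined on $\mathcal E$, is *regular with center $M$*, written $\hat M\simeq M$, if $M$ is local and $\tilde M=(\hat M-M)\mathbb I_{\mathcal E}$ satisfies, for all $i,j$:

- (R1) $\|\tilde M\|\lesssim\bar\eta$ surely;
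- (R2) $\|\tilde M_{i\cdot}\|_{2q}\lesssim\beta$ and $\|\tilde M_{\cdot j}\|_{2q}\lesssim\beta$;
- (R3) $\|\tilde M_{ij}\|_q\lesssim\epsilon$.

By Lemma 1, $\hat\Sigma\simeq\Sigma$. A local matrix is regular and is its own center.

**Lemma 2.** Under (6), the following operations preserve regularity. The new center is obtained by applying the same operation to the old centers.

1. Sums, transposes, submatrices, concatenation, and shifts of the row or column labels by one.
2. Products.
3. Inversion, if $\|M^{-1}\|\lesssim1$.
4. The powers $\pm1/2$ of a symmetric matrix, if $M\gtrsim I$.
5. The projector onto the $n$ leading eigenvectors of a symmetric matrix, if $\lambda_n(M)-\lambda_{n+1}(M)\gtrsim1$.

*Proof.* See Appendix B.

Each application may increase the exponent hidden in $\lesssim$. We compose a bounded number of operations, so one $c_0$ suffices throughout.

### C. Bound on Truncation Bias

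The natural target for $\hat L$ is the finite-window Kalman filter

$$L^\circ=\Omega_p\,\big(\bar{\mathbb E}[z_tz_t^\top]\big)^{-1}.$$

Let $\bar{\mathcal H}$ be the output of Step 1 when $\hat\Sigma$ is replaced by $\Sigma$.

**Lemma 3.** Under Assumption 2.1,

$$\sigma_{n_x}(L^\circ)\gtrsim1,\qquad \|L^\circ-L_p\|\lesssim\|A_K^p\|,\qquad \|\bar{\mathcal H}-\Gamma_fL^\circ\|\lesssim\tau_p .$$

*Proof.* See Appendix C.

### D. Overall Bound

**Theorem 4.1.** Under Assumption 2.1 and (6), $\hat{\mathcal H}\simeq\bar{\mathcal H}$ for both versions of Step 1. On $\mathcal E$,

$$\|\hat{\mathcal H}-\Gamma_fL^\circ\|\lesssim\begin{cases}\eta,&\text{white input},\\ \bar\eta+\tau_p,&\text{colored input}.\end{cases}$$

*Proof.* See Appendix C.

The factor $\sqrt f$ that arises in [1, Theorem 4.2] from stacking the ARX models is absent.

## V. Robustness of Balanced Realization

Theorems 5.1–5.3 apply to both versions of Step 1 and to every row of Table I. They use the same transformation $T=\Gamma_f^\dagger\hat\Gamma$.

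### A. Weighted Singular Value Decomposition

**Theorem 5.1.** Under Assumption 2.1 and (6), $T$ is nonsingular on $\mathcal E$, with $\|T\|,\|T^{-1}\|\lesssim1$. Moreover,

$$\check\Gamma:=\hat\Gamma T^{-1}\simeq\Gamma'=\Gamma_f+O(\tau_p),\qquad \check L:=T\hat L\simeq L'=L^\circ+O(\tau_p).$$

In particular, with probability at least $1-\delta$,

$$\max\big\{\|\hat\Gamma-\Gamma_fT\|,\ \|\hat L-T^{-1}L^\circ\|\big\}\lesssim\beta+\tau_p .$$

*Proof.* See Appendix D.

**Remark 2.** The bounds in [1] compare with a balanced realization up to an orthogonal matrix. Ours can be stated similarly: $T$ may be replaced by $T_0T_1$, with $T_0$ deterministic and $T_1$ orthogonal. This is also proved in Appendix D.

### B. Bounds on System Matrices

The next two theorems are our main result.

#### 1) CVA Type Realization

**Theorem 5.2.** Under Assumption 2.1 and (6), with probability at least $1-\delta$ the CVA type estimates satisfy

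$$\operatorname{err}(T)\lesssim\sqrt{\frac{m+\log(1/\delta)}{N}}+\frac{(p+f)m}{N}+b_p .$$

Here $b_p=\|A_K^p\|\|A_K^{p-1}\|$ for white inputs and $b_p=\|A_K^p\|$ for colored inputs. For white inputs, $b_p$ can be omitted from the bounds on $\hat B$ and $\hat C$.

*Proof.* See Appendix E.

#### 2) MOESP Type Realization

**Theorem 5.3.** Under Assumption 2.1 and (6), with probability at least $1-\delta$ the MOESP type estimates satisfy

$$\operatorname{err}(T)\lesssim\sqrt{\frac{m+\log(1/\delta)}{N}}+\frac{(p+f)m}{N}+\tau_p .$$

In particular, there is no truncation bias for white inputs.

*Proof.* See Appendix E.

### C. Lower Bounds

**Theorem 5.4.** All systems below have white inputs and satisfy Assumption 2.1 with $\kappa=2$.

1. Let $n_u\ge1$, $\delta\le1/8$ and $N\ge\max\{h,m+q\}$. For every estimator there is such a system for which $\|\hat C\hat B-CB\|\ge c\alpha$ with probability at least $\delta$.

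2. Let $n_u=0$, $n_x=n_y=m$, $A=K=\frac12I$, $C=I$ and $\Sigma_e=\frac34I$. Consider either
   - (a) the MOESP type realization with $p=1$ and any weighting in Table I, or
   - (b) the CVA type realization with $f=2$ and the OKID, N4SID or MOESP weighting.

   If $c_1h(m+\log h)\log^2(2f)\le N\le h^2m/c_1$, then with probability at least $c_2$,
   $$\inf_T\|\hat A-T^{-1}AT\|\ge c_2\,hm/N .$$

3. Let $n_u=0$, $A=0$, $K=\frac12$ and $C=\Sigma_e=1$, so that $b_p=2\cdot4^{-p}$. Under (6), the CVA type estimate satisfies $|\hat A-A|\ge4^{-p}-c\epsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix F.

The product $CB$ is invariant under similarity, so part 1 also limits $\operatorname{err}(T)$ for well-conditioned $T$.

## VI. Discussions

### A. Rates and the Choice of Horizons

*1) Statistical rate.* With white inputs, any fixed $f>n_x$ and $p\ge n_x$ give the minimax rate for the MOESP type realization. The logarithmic factors in the bounds of [1], whose authors suggested that they were not tight, are thus removed.

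*2) Long horizons.* The term $hm/N$ is at most the leading term whenever $h\le\sqrt{N/m}$. Theorem 5.4(2) shows that this threshold has the correct order. Beyond it, the error can grow linearly with the horizon.

*3) The sweet spot for $p$.* Suppose the input is white and $\|A_K^k\|\le\kappa\rho^k$ with $0<\rho<1$. Under (6) and for $f\le\sqrt{N/m}$, the CVA type realization attains the minimax rate throughout

$$1+\frac{\log N}{4\log(1/\rho)}\le p\le\sqrt{N/m}.$$

At the level of rates, the sweet spot discussed in [1] is therefore a wide interval. Its lower end is about one twelfth of the horizon $3\log N/\log(1/\rho)$ that makes $\rho^p\le N^{-3}$.

### B. Limitations

The constants are polynomial in $\kappa$ and have not been optimized. The order $n_x$ enters only through $\kappa$, which can be very large for high-order systems with few outputs [12]. The proofs use Gaussianity and strict stability.

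The lower bounds concern the family as a whole. We leave open whether the term $hm/N$ is needed when the CVA or IVM weighting is combined with the CVA type realization. We also do not claim that the bias for colored inputs is sharp.

## VII. Conclusion

For the standard open-loop SIMs, long horizons affect the bound on the system matrices only through a second-order term $(p+f)m/N$. With white inputs, the truncation bias is zero or quadratic in the predictor tail. These methods therefore attain the minimax rate over a wide range of horizons, and examples show that both ends of this range have the correct order.

## Appendix A. Persistence of Excitation

### Proof of Lemma 1

*Step 1 (Stationary covariance and initial condition).* The impulse response from $(e,u)$ to $w$ has norm $\lesssim e^{-k/\kappa}$ at lag $k$. Together with the decay of $R_u$, this makes $\Sigma$ local. It also shows that the Gaussian vector $w=(w_1;\dots;w_{\bar N})$ has covariance of norm $\lesssim1$.

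The inverse filter, from $w$ to $(e,u)$, has state matrix $A_K$ and gain $\lesssim1$. The stationary spectral density of $w_k$ is therefore $\gtrsim I$, and so is $\Sigma$.

Couple the data to the stationary process driven by the same signals, and let $\bar x_1$ be the stationary state at time $1$. The two windows at time $k$ differ by $O(1)A^{k-1}\bar x_1$. By Cauchy–Schwarz, $\|\mathbb E\zeta_k\zeta_k^\top-\Sigma\|\lesssim\|A^{k-1}\|$. Hence $\|\mathbb E\hat\Sigma-\Sigma\|\lesssim1/N$, and it suffices to bound $\Delta'=\hat\Sigma-\mathbb E\hat\Sigma$.

*Step 2 (Blocks).* For a deterministic complex $\bar N\times\bar N$ matrix $D$, let $S_D=\sum_{k,l}D_{kl}w_kw_l^\top$. For unit vectors $v,v'\in\mathbb R^m$, we have $v^\top S_Dv'=w^\top(D\otimes vv'^\top)w$. Apply Lemma 4(1) to the real and imaginary parts, and take a union bound over two $1/4$-nets of size at most $9^m$. As in [16, Lemma 1], with probability at least $1-e^{-s}$,

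$$\|S_D-\mathbb ES_D\|\lesssim\|D\|_F\sqrt{m+s}+\|D\|(m+s). \tag{A.1}$$

A block of $\hat\Sigma$ has $\|D\|_F=N^{-1/2}$ and $\|D\|=1/N$. Integrating the tail gives

$$\|\Delta'_{ij}\|_r\lesssim\sqrt{(m+r)/N},\qquad 2\le r\le2q. \tag{A.2}$$

*Step 3 (The whole matrix).* For an interval $\mathcal I\subset[1,\bar N]$, let $\zeta_k^{\mathcal I}$ be the window in which all samples outside $\mathcal I$ are set to zero. The matrix $\mathbf T_{\mathcal I}=\sum_{k\in\mathbb Z}\zeta_k^{\mathcal I}(\zeta_k^{\mathcal I})^\top$ is block Toeplitz. Its symbol is $S_{D(\omega)}$, where

$$D_{kl}(\omega)=e^{\mathrm i(k-l)\omega}\,\mathbb I\{k,l\in\mathcal I,\ |k-l|<h\}.$$

Here $\|D(\omega)\|_F^2\le2h|\mathcal I|\le4hN$ and $\|D(\omega)\|\le2h$.

The norm of a block Toeplitz matrix is at most the supremum norm of its symbol. The centered symbol is a trigonometric polynomial of degree less than $h$. By Bernstein's inequality, its derivative is bounded by $h$ times its supremum. The supremum is thus at most twice the maximum over $7h$ equally spaced frequencies. A union bound in (A.1) gives

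$$\|\mathbf T_{\mathcal I}-\mathbb E\mathbf T_{\mathcal I}\|_{2q}\lesssim N\eta+N\eta^2\lesssim N\eta .$$

For a unit vector $v=(v_0;\dots;v_{h-1})$, the covariance bound on $w$ gives

$$v^\top\mathbb E\mathbf T_{\mathcal I}v\lesssim\sum_{k,j}\|v_j\|^2\,\mathbb I\{k+j\in\mathcal I\}=|\mathcal I|.$$

Consequently,

$$\|\mathbf T_{\mathcal I}\|_{2q}\lesssim|\mathcal I|+N\eta. \tag{A.3}$$

The incomplete windows involve only the first or the last $h-1$ samples, so

$$0\preccurlyeq\mathbf T_{[1,\bar N]}-N\hat\Sigma\preccurlyeq\mathbf T_{[1,h-1]}+\mathbf T_{[N+1,\bar N]}.$$

Since $h\le N\eta$, this difference and its mean have $L^{2q}$ norm $\lesssim N\eta$ by (A.3). Hence $\|\Delta'\|_{2q}\lesssim\eta$.

*Step 4 (Block rows).* Let $F(w)=\|\Delta'_{i\cdot}\|$. By (A.2) with $r=2$,

$$(\mathbb EF)^2\le\sum_j\|\Delta'_{ij}\|_2^2\lesssim hm/N.$$

The function $F$ is a supremum, over unit $v'\in\mathbb R^m$ and $v\in\mathbb R^{hm}$, of the centered forms $N^{-1}\sum_ks_k\,v^\top\zeta_k$. Here $s_k=v'^\top w_{k+p+i}$ for $1\le k\le N$, and $s_k=0$ otherwise.

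Differentiating such a form through $s_k$ gives a gradient of norm at most $N^{-1}\|N\hat\Sigma\|^{1/2}$. Differentiating through $\zeta_k$ gives the vector $N^{-1}\sum_js_{t-j}v_j$ at time $t$. Take $\mathcal I=[p+i+1,p+i+N]$. Each coordinate of $\sum_js_{t-j}v_j$ is the inner product of a window $\zeta^{\mathcal I}$ with a vector independent of $t$, and the squared norms of these $m$ vectors sum to one. The second gradient therefore has norm at most $N^{-1}\|\mathbf T_{\mathcal I}\|^{1/2}$.

By Step 3, $\|\nabla F\|_{2q}\lesssim N^{-1/2}$. Lemma 4(2) now yields $\|F\|_{2q}\lesssim\sqrt{hm/N}+\sqrt{q/N}\lesssim\beta$. ∎

## Appendix B. Propagation of Errors

### Proof of Lemma 2

Part 1 follows from the definition. For the other parts we use Lemma 5 and two observations.

*(i) Multiplication by a local matrix $G$ preserves each of (R1)–(R3).* We have $(\tilde MG)_{ij}=\sum_l\tilde M_{il}G_{lj}$ and $(\tilde MG)_{\cdot j}=\sum_l\tilde M_{\cdot l}G_{lj}$. Minkowski's inequality applies because $\sum_l\|G_{lj}\|\lesssim1$. Block rows and the whole matrix are handled by $\|G\|\lesssim1$. Left multiplication is symmetric.

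*(ii) Suppose that on $\mathcal E$ we have $\|X\|,\|Y\|\lesssim\bar\eta$ and $\|Z\|\lesssim1$. If the block rows of $X$ and the block columns of $Y$ obey (R2), then $XZY\simeq0$.* Properties (R1) and (R2) follow from submultiplicativity. For (R3), Hölder's inequality gives

$$\|X_{i\cdot}ZY_{\cdot j}\mathbb I_{\mathcal E}\|_q\lesssim\beta^2\le\epsilon.$$

No independence is needed.

Part 2 follows from $\hat M\hat G-MG=\tilde MG+M\tilde G+\tilde M\tilde G$ on $\mathcal E$.

For part 3, (R1) and (6) give $\|\hat M^{-1}\|\lesssim1$ on $\mathcal E$, and

$$\hat M^{-1}-M^{-1}=-M^{-1}\tilde MM^{-1}+(M^{-1}\tilde M)\hat M^{-1}(\tilde MM^{-1}).$$

Since $M^{-1}$ is local, (i) and (ii) apply.

For parts 4 and 5, write

$$g(\hat M)=\frac1{2\pi\mathrm i}\oint g(z)(zI-\hat M)^{-1}dz.$$

For $g(z)=z^{\pm1/2}$, take a rectangle in the right half-plane around the spectrum of $M$. For the projector, take $g=1$ and a rectangle around the $n$ leading eigenvalues that crosses the middle of the gap. In both cases the contour can be chosen deterministic, of length $\lesssim1$, at distance $\gtrsim1$ from the spectrum of $M$, and with $|g|\lesssim1$ on it.

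By Weyl's inequality, the contour encloses the corresponding eigenvalues of $\hat M$ on $\mathcal E$. Part 3 applies uniformly in $z$, since its proof also covers complex matrices. Minkowski's integral inequality completes the proof. ∎

## Appendix C. The Bank of ARX Models

### Proof of Lemma 3

The first claim follows from $\sigma_{n_x}(\Omega_p)\ge1/\kappa$ and $\|\Sigma\|\lesssim1$.

The output $y_{t+i}$ equals $CA^ix_t$ plus linear functions of $u_t,\dots,u_{t+i-1}$ and $e_t,\dots,e_{t+i}$. These innovations are independent of all regressors. Block row $i$ of $\bar{\mathcal H}$ is therefore $CA^iL^{(i)}$, where $L^{(i)}$ is the coefficient of $z_t$ in the stationary regression of $x_t$ on the regressors of row $i$.

For white inputs, the future inputs are independent of $(x_t,z_t)$. Thus $L^{(i)}=L^\circ$ and $\bar{\mathcal H}=\Gamma_fL^\circ$.

In general, the regression coefficient of $x_{t-p}$ on any part of the window has norm $\lesssim1$, because $\Sigma\gtrsim I$. By (2), both $L^{(i)}$ and $L^\circ$ equal $L_p+O(\|A_K^p\|)$. Finally, $\sum_i\|CA^i\|\lesssim1$. ∎

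### Proof of Theorem 4.1

Let $\Phi=(Z_p;U_f)$. The matrices $\hat S=\Phi\Phi^\top/N$ and $\hat R=Y_f\Phi^\top/N$ are submatrices of $\hat\Sigma$, with centers $S\gtrsim I$ and $R$. For the projection method, $\hat{\mathcal H}$ is a submatrix of $\hat R\hat S^{-1}$, and Lemma 2 applies.

For PARSIM, let $\mathcal P$ retain the blocks $(i,j)$ with $j\le i$ and set the others to zero. The full coefficient matrix $\hat\Theta=[\hat{\mathcal H}\ \hat G]$ is the unique solution of

$$\mathcal P\hat\Theta=\hat\Theta,\qquad \mathcal P(\hat\Theta\hat S-\hat R)=0 .$$

Let $\Theta$ solve the same equations with $S$ and $R$.

*Step 1 (Solving triangular normal equations).* Factor $S^{-1}=J^\top J$, with $J$ block lower triangular and $J_{ii}\succ0$. For any $X$, the unique solution of $\mathcal PY=Y$ and $\mathcal P(YS-X)=0$ is

$$Y=\mathcal P(XJ^\top)J. \tag{C.1}$$

Indeed, this $Y$ is block lower triangular, and $X-YS=\big(XJ^\top-\mathcal P(XJ^\top)\big)J^{-\top}$ is strictly block upper triangular.

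Let $V^{(i)}$ be the inverse of the principal submatrix of $S$ with labels at most $i$. The nonzero part of $J_{i\cdot}$ equals $(V^{(i)}_{ii})^{-1/2}V^{(i)}_{i\cdot}$. By Lemma 5 the matrices $V^{(i)}$ are local uniformly in $i$, and $V^{(i)}\gtrsim I$. Hence $J$ is local, and so is $\Theta=\mathcal P(RJ^\top)J$.

*Step 2 (Norm and rows).* Work on $\mathcal E$, and put $D=\tilde R-\Theta\tilde S$. Then $D\simeq0$ and $\|D\|\lesssim\eta$. Subtracting the two sets of normal equations gives

$$\mathcal P(\tilde\Theta\hat S-D)=0. \tag{C.2}$$

Apply (C.1) with the factor $\hat J$ of $\hat S^{-1}$, which has norm $\lesssim1$. This gives $\tilde\Theta=\mathcal P(D\hat J^\top)\hat J$. Lemma 6 yields $\|\tilde\Theta\|\lesssim\bar\eta$, which is (R1). The same formula yields $\|\tilde\Theta_{i\cdot}\|\lesssim\|D_{i\cdot}\|$. Observation (ii) of Appendix B now shows that $\tilde\Theta\tilde S\simeq0$.

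*Step 3 (Columns and blocks).* Write $\hat S=S+\tilde S$ in (C.2) and apply (C.1) with the deterministic factor:

$$\tilde\Theta=\mathcal P\big((D-\tilde\Theta\tilde S)J^\top\big)J .$$

The map $\mathcal P$ does not increase the norm of a block, a block row or a block column. Observation (i) therefore gives (R2) and (R3). Thus $\hat\Theta\simeq\Theta$. Lemma 3 then gives the bound $\bar\eta+\tau_p$.

*Step 4 (White inputs).* For either method, the normal equations for $Z_p$ read

$$\hat{\mathcal H}Z_pZ_p^\top+\hat GU_fZ_p^\top=Y_fZ_p^\top.$$

For white inputs, $U_fZ_p^\top/N$ has center zero. With the evident submatrices of $\Delta$,

$$\hat{\mathcal H}-\bar{\mathcal H}=(\Delta_{yz}-\bar{\mathcal H}\Delta_{zz}-\hat G\Delta_{uz})\hat\Sigma_z^{-1}.$$

Since $\|\hat G\|\lesssim1$, this is $O(\eta)$. ∎

## Appendix D. Weighted Singular Value Decomposition

### Proof of Theorem 5.1

The matrices $\hat\Sigma_z$, $\hat\Sigma_{z|u}$ and $\hat\Sigma_{y|u}$ are principal submatrices of $\hat\Sigma$ or Schur complements of such submatrices. They are regular by Lemma 2. The eigenvalues of their centers lie between the extreme eigenvalues of $\Sigma$. Hence every weighting in Table I satisfies $W_l\simeq\bar W_l$ with $\|\bar W_l^{-1}\|\lesssim1$, for $l=1,2$.

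It follows that $\hat M=W_1\hat{\mathcal H}W_2\simeq M=\bar W_1\bar{\mathcal H}\bar W_2$. By Lemma 3, $M$ is within $O(\tau_p)$ of the rank-$n_x$ matrix $\bar W_1\Gamma_fL^\circ\bar W_2$. Under (6),

$$\sigma_{n_x}(M)\gtrsim1,\qquad\sigma_{n_x+1}(M)\lesssim\tau_p,$$

and $MM^\top$ has a gap $\gtrsim1$ after its $n_x$-th eigenvalue. By Lemma 2(5), $\hat P=\hat U_1\hat U_1^\top\simeq P$, where $\|PM-M\|\lesssim\tau_p$. Therefore

$$\hat\Gamma\hat L=W_1^{-1}\hat PW_1\hat{\mathcal H}\simeq\mathcal H'=\Gamma_fL^\circ+O(\tau_p). \tag{D.1}$$

The matrices $\Gamma_f$ and $\Gamma_f^\dagger$ are local. Consequently,

$$\check L=\Gamma_f^\dagger\hat\Gamma\hat L\simeq L':=\Gamma_f^\dagger\mathcal H'=L^\circ+O(\tau_p),$$

and $\sigma_{n_x}(\check L)\gtrsim1$ on $\mathcal E$. By (3), $\|\hat\Gamma\|,\|\hat L\|\lesssim1$ on $\mathcal E$. Thus $\|T\|\lesssim1$ and $\sigma_{n_x}(T)\ge\sigma_{n_x}(\check L)/\|\hat L\|\gtrsim1$.

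Since $\check\Gamma\check L=\hat\Gamma\hat L$,

$$\check\Gamma=(\hat\Gamma\hat L)\check L^\top(\check L\check L^\top)^{-1}\simeq\Gamma':=\mathcal H'L'^\dagger=\Gamma_f+O(\tau_p).$$

Finally, $\check\Gamma$ is one block column and $\check L$ is one block row. The probability bound follows from (R2) and (7). ∎

### Proof of Remark 2

Let $Q_o=\check\Gamma^\top W_1^\top W_1\check\Gamma$ and $Q_c=\check LW_2W_2^\top\check L^\top$. Both are regular, with centers $\gtrsim I$. By (3), $T^\top Q_oT=\hat\Lambda_1=T^{-1}Q_cT^{-\top}$. Hence

$$TT^\top=Q_o^{-1/2}\big(Q_o^{1/2}Q_cQ_o^{1/2}\big)^{1/2}Q_o^{-1/2}.$$

So $(TT^\top)^{1/2}$ is regular, with some center $T_0\gtrsim I$, and it is a single block. The polar decomposition $T=(TT^\top)^{1/2}T_1$ gives $\|(T-T_0T_1)\mathbb I_{\mathcal E}\|_q\lesssim\epsilon$. This is absorbed by each of the stated error bounds. ∎

## Appendix E. Bounds on System Matrices

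Applying either realization to $(\check\Gamma,\check L)$ in place of $(\hat\Gamma,\hat L)$ gives

$$\check A=T\hat AT^{-1},\qquad\check B=T\hat B,\qquad\check C=\hat CT^{-1}.$$

These matrices are built from $\check\Gamma$, $\check L$ and $\hat\Sigma$ by the operations of Lemma 2. The Gram matrices that are inverted have centers $\gtrsim I$, because $\sigma_{n_x}(\Gamma'^-)\gtrsim1$, $\sigma_{n_x}(L')\gtrsim1$ and $\Sigma\gtrsim I$. Hence $\check A,\check B,\check C$ are regular, with centers $A',B',C'$.

Each of them is a single block. By (R3) and (7), with probability at least $1-\delta$, the event $\mathcal E$ holds and

$$\max\{\|\check A-A'\|,\ \|\check B-B'\|,\ \|\check C-C'\|\}\lesssim\epsilon. \tag{E.1}$$

As $\|T\|,\|T^{-1}\|\lesssim1$, it remains to compare $(A',B',C')$ with $(A,B,C)$.

### Proof of Theorem 5.2

Under the stationary law, put $\xi_t=L'z_t$ and $d_t=x_t-\xi_t$. Then $C'$ is the regression coefficient of $y_t$ on $\xi_t$, and $[A'\ B']$ is that of $\xi_{t+1}$ on $(\xi_t;u_t)$. We have

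$$y_t=C\xi_t+Cd_t+\Sigma_e^{1/2}e_t,$$

$$\xi_{t+1}=A\xi_t+Bu_t+Ad_t-d_{t+1}+K\Sigma_e^{1/2}e_t .$$

The innovation $e_t$ is independent of the regressors. By (2) and $L'=L_p+O(\|A_K^p\|)$, the covariance of $d_t$ is $O(\|A_K^p\|^2)$. All three centers are thus within $O(\|A_K^p\|)$ of the true matrices. This proves the colored case.

For white inputs, $L'=L^\circ$, so $d_t$ is uncorrelated with $z_t$. Moreover, $u_t$ is independent of $(\xi_t,d_t)$. It is also uncorrelated with $d_{t+1}$, because it is a component of $z_{t+1}$. It follows that $C'=C$, $B'=B$ and

$$A'-A=-\bar{\mathbb E}[d_{t+1}\xi_t^\top]\,\big(\bar{\mathbb E}[\xi_t\xi_t^\top]\big)^{-1}. \tag{E.2}$$

By (2) with horizon $p-1$, the vector $\xi_t=x_t-d_t$ equals $A_K^{p-1}x_{t-p+1}-d_t$ plus a linear function of $w_{t-p+1},\dots,w_{t-1}$. These samples belong to $z_{t+1}$, so they are uncorrelated with $d_{t+1}$. By Cauchy–Schwarz,

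$$\|\bar{\mathbb E}[d_{t+1}\xi_t^\top]\|=\big\|\bar{\mathbb E}\big[d_{t+1}(A_K^{p-1}x_{t-p+1}-d_t)^\top\big]\big\|\lesssim\|A_K^p\|\|A_K^{p-1}\| .\qquad∎$$

### Proof of Theorem 5.3

We have $\Gamma'=\Gamma_f+O(\tau_p)$ and $\Gamma_f^+=\Gamma_f^-A$. Hence $C'=C+O(\tau_p)$ and $A'=A+O(\tau_p)$.

For colored inputs, $L'=L_p+O(\tau_p)$ gives $B'=B+O(\tau_p)$. For white inputs, $B'$ is the coefficient of $u_{t-1}$ in the stationary regression of $x_t$ on $z_t$. This regressor is uncorrelated with all the others, and $\bar{\mathbb E}[x_tu_{t-1}^\top]=BR_u(0)$. Thus $B'=B$. ∎

## Appendix F. Lower Bounds

### Proof of Theorem 5.4(1)

Take $n_x=1$, $A=0$, $K=0$, $\Sigma_e=I$ and i.i.d. $\mathcal N(0,I)$ inputs. Fix the shorter of the vectors $B^\top$ and $C$ to be a unit vector. Let the other be a fixed unit vector plus $\vartheta\in\mathbb R^n$, where $n=\max\{n_u,n_y\}$ and $\|\vartheta\|\le1/2$.

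Two such systems have products $CB$ at distance $\|\vartheta-\vartheta'\|$. Since $y_k=CBu_{k-1}+e_k$ for $k\ge2$, their Kullback–Leibler divergence is

$$\tfrac12(\bar N-1)\|\vartheta-\vartheta'\|^2\le N\|\vartheta-\vartheta'\|^2.$$

Take two parameters at distance $r$, where $Nr^2=\log(1/(4\delta))$. By Lemma 7, for one of them the error is at least $r/2$ with probability at least $\delta$.

If $n\ge2$, take instead $Nr^2=n\log2/16$. The ball of radius $r$ contains $2^n$ points that are $r/2$-separated. By Lemma 7, for one of them the error is at least $r/4$ with probability at least $1/4$. The larger of the available bounds is at least $c\alpha$. ∎

### Proof of Theorem 5.4(2)

Put $a=1/2$ and $\sigma^2=3/4$. Then $y_t=ay_{t-1}+\varepsilon_t$ with $\varepsilon_t=\sigma e_t$, and $x_t=ay_{t-1}$. Write $X\approx Y$ if $\|(X-Y)\mathbb I_{\mathcal E}\|_q\lesssim\alpha+\bar\eta\epsilon$.

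In each case we construct a constant $g\in[1/4,1/3]$ and a random matrix $Q$, neither depending on $\delta$, with two properties. First, on $\mathcal E$, $\hat A$ is similar to a matrix $\approx aI+Q/g$. Second, $V=\operatorname{trace}(Q)/m$ satisfies

$$\mathbb EV\ge c_3\,hm/N,\qquad\|V\|_2\le c_4\,hm/N. \tag{F.1}$$

These properties suffice. Cauchy–Schwarz applied to $\mathbb E[V\mathbb I\{V\ge\mathbb EV/2\}]\ge\mathbb EV/2$ gives

$$\mathbb P(V\ge\mathbb EV/2)\ge c_3^2/(4c_4^2).$$

Fix $\delta$ to be half of this constant. The hypotheses on $N$ give $\alpha\lesssim c_1^{-1/2}hm/N$, $\bar\eta\lesssim c_1^{-1/2}$ and $h\ge c_1^2$. For large $c_1$, (6) holds, and by (7) the remainder is at most $c_3hm/N$ outside an event of probability $\delta$. With probability at least $\delta$, therefore,

$$\operatorname{trace}(\hat A)/m-a\ge c_3hm/(2N).$$

Since $T^{-1}AT=aI$ for every $T$, the claim follows.

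*Case (a).* Let $\hat R=Y_fZ_p^\top/N=R+D$, where $R_i=a^{i+1}I$ and $D_i=\Delta_{i,-1}$. The matrix $\hat{\mathcal H}=\hat R\hat\Sigma_z^{-1}$ has $n_x$ columns, so the SVD discards nothing. For every weighting, $\hat A$ is then similar to

$$(\hat R^-)^\dagger\hat R^+=aI+\big((\hat R^-)^\top\hat R^-\big)^{-1}(R^-+D^-)^\top(D^+-aD^-).$$

On $\mathcal E$ the Gram matrix is $gI+O(\eta)$, where $g=\sum_{i=1}^{f-1}a^{2i}$. Lemma 1 gives $(R^-)^\top(D^+-aD^-)\approx0$. We take

$$Q=(D^-)^\top(D^+-aD^-).$$

Lemma 1 also gives $\|Q\|_q\lesssim\beta^2$ and $\|Q\|_2\lesssim hm/N$. This proves the first property and the second inequality in (F.1).

The $m$ channels are independent, each with covariance $\gamma(k,l)=a^{|k-l|}-a^{k+l}$. For $j\in\{i,i+1\}$, Isserlis' formula gives

$$\begin{aligned}\mathbb E\operatorname{trace}(D_i^\top D_j)&=\frac{m^2}{N^2}\sum_{k,l=1}^N\gamma(k,l)\gamma(k+i+1,l+j+1)\\&\quad+\frac m{N^2}\sum_{k,l=1}^N\gamma(k+i+1,l)\gamma(k,l+j+1)+O\Big(\frac m{N^2}\Big)\\&=\frac{m^2}N\sum_{l\in\mathbb Z}a^{|l|+|l+j-i|}+O\Big(\frac{m^2}{N^2}+\frac{ma^i}N\Big).\end{aligned}$$

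The last sum equals $(1+a^2)/(1-a^2)$ for $j=i$ and $2a/(1-a^2)$ for $j=i+1$. The second value minus $a$ times the first is $a$. Summing over $i=0,\dots,f-2$ gives

$$\mathbb EV=a(f-1)m/N+O(1/N).$$

Since $f-1=h-2$ and $h$ is large, (F.1) follows.

*Case (b).* Write $\langle v,v'\rangle=N^{-1}\sum_{t=p+1}^{p+N}v_tv_t'^\top$, and let the superscripts $\pm$ shift a signal by $\pm1$ in time. Here $\Gamma_f=(I;aI)$ and $x_t=L^\circ z_t$. With $\tilde{\mathcal H}=\hat{\mathcal H}-\Gamma_fL^\circ$,

$$\ell:=\Gamma_f^\dagger\tilde{\mathcal H}=\langle r,z\rangle\hat\Sigma_z^{-1},\qquad r_t=\varepsilon_t+\theta\varepsilon_{t+1},\qquad\theta=\frac a{1+a^2}=\frac25.$$

*Step 1 (Removing the SVD).* Since $W_1=I$, (D.1) gives $\check L=\Gamma_f^\dagger\hat P\hat{\mathcal H}$. The projector $\hat P$ has only four blocks, so $\|(\hat P-\Gamma_f\Gamma_f^\dagger)\mathbb I_{\mathcal E}\|_q\lesssim\epsilon$. Also $\tilde{\mathcal H}=O(\eta)$ on $\mathcal E$. Hence

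$$(\Gamma_f^\dagger\hat P\Gamma_f)^{-1}\check L=L^\circ+(\Gamma_f^\dagger\hat P\Gamma_f)^{-1}\Gamma_f^\dagger\hat P\tilde{\mathcal H}\approx L^\circ+\ell .$$

Left multiplication of $\hat L$ changes $\hat A$ by a similarity. On $\mathcal E$, the map $\hat L\mapsto\hat A$ in (4) is Lipschitz near $L^\circ$, with a universal constant. So $\hat A$ is similar to a matrix

$$\approx aI+\big\langle a\varepsilon+\ell(z^+-az),\ x+\ell z\big\rangle\,\big(a^2I+O(\eta)\big)^{-1}. \tag{F.2}$$

*Step 2 (Terms paired with $x$).* The matrices $\langle\varepsilon,x\rangle$, $\ell\langle z,x\rangle=\langle r,x\rangle$ and $\ell\langle z,x^-\rangle=\langle r,x^-\rangle$ are combinations of boundedly many blocks of $\Delta$. The last identity uses $p\ge2$. All three are therefore $\approx0$.

The difference $\langle z^+,x\rangle-\langle z,x^-\rangle$ consists of two boundary terms of the form $z_{t+1}x_t^\top/N$. Their $L^q$ norms are $\lesssim\sqrt{pm+q}\sqrt{m+q}/N\le\alpha$. Thus every term paired with $x$ in (F.2) is $\approx0$.

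*Step 3 (Quadratic terms).* What remains of the bracket in (F.2) is

$$a\langle\varepsilon,z\rangle\ell^\top+\ell\langle z^+-az,z\rangle\ell^\top .$$

The factors $\langle\varepsilon,z\rangle$ and $\langle r,z\rangle$ have $L^{2q}$ norm $\lesssim\beta$. We may therefore replace $\hat\Sigma_z$ and $\langle z^+-az,z\rangle$ by their stationary values, and the inverse in (F.2) by $a^{-2}I$, at a cost $\lesssim\eta\beta^2$ in $L^q$.

Now change coordinates from $z_t$ to $(e_{t-1};\dots;e_{t-p+1};y_{t-p})$, which has identity stationary covariance. For $1\le j<p$, put

$$E_j=\frac1N\sum_t\varepsilon_te_{t-j}^\top,\qquad F_j=\frac1N\sum_tr_te_{t-j}^\top.$$

Apart from boundedly many terms of $L^q$ norm $\lesssim\alpha^2$, which involve the two oldest coordinates, the expression becomes

$$Q=\sum_{j=1}^{p-2}(aE_j+F_{j+1}-aF_j)F_j^\top .$$

This proves the first property, with $g=a^2$. Lemma 1 with $q=2$ gives $\|E_j\|_4,\|F_j\|_4\lesssim\sqrt{m/N}$, so $\|Q\|_2\lesssim hm/N$.

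The matrices $e_ke_l^\top$ with $k>l$ are orthogonal for the inner product $\mathbb E\operatorname{trace}(XY^\top)$, and each has squared norm $m^2$. In units of $\sigma^2m^2/N$, the inner products of $F_j$ with $E_j$, $F_{j+1}$ and $F_j$ are therefore $1$, $\theta(1-1/N)$ and $1+\theta^2$. Hence

$$\mathbb EV=\frac{(p-2)\sigma^2m}{N}\,\theta\Big(1-a\theta-\frac1N\Big).$$

Since $a\theta=1/5$ and $p=h-2$ is large, (F.1) follows. ∎

### Proof of Theorem 5.4(3)

The stationary output is $y_t=e_t+ae_{t-1}$ with $a=1/2$. Its partial autocorrelation at lag $j$ is [24, Sec. 3.4]

$$\pi_j=-\frac{(-a)^j(1-a^2)}{1-a^{2j+2}}.$$

In (E.2), $\xi_t$ is the best predictor of $y_t$ from $p$ lags, so its coefficient on $y_{t-p}$ is $\pi_p$. Its other lags are uncorrelated with $d_{t+1}$. If $v_p\ge1$ denotes the prediction error variance, then

$$\bar{\mathbb E}[d_{t+1}\xi_t]=\pi_p\,\bar{\mathbb E}[(y_{t+1}-\xi_{t+1})y_{t-p}]=\pi_p\pi_{p+1}v_p .$$

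Since $\bar{\mathbb E}\xi_t^2\le a^2$, we get $|A'-A|\ge(1-a^2)^2a^{2p-1}\ge4^{-p}$. Now apply (E.1), noting that $\check A=\hat A$ in dimension one. ∎

## Appendix G. Technical Lemmas

**Lemma 4.** Let $w$ be a centered Gaussian vector whose covariance has norm at most $\phi$.

1. (Hanson–Wright [21].) For a real matrix $Q$ and $s\ge0$, with probability at least $1-2e^{-s}$,
$$|w^\top Qw-\mathbb Ew^\top Qw|\le c\phi\big(\|Q\|_F\sqrt s+\|Q\|s\big).$$
2. (Maurey–Pisier [22].) For a locally Lipschitz function $F$ with $F(w)$ integrable, and $r\ge2$,
$$\|F(w)-\mathbb EF(w)\|_r\le c\sqrt{r\phi}\,\|\nabla F(w)\|_r.$$

**Lemma 5** (cf. [17], [18]). A local matrix has norm $\lesssim1$. Products of local matrices are local. If $M$ is local and $\|M^{-1}\|\lesssim1$, then $M^{-1}$ is local.

*Proof.* The first claim is the block Schur test. The second follows from

$$\sum_le^{-(|i-l|+|l-j|)/\mu}\le c\mu\,e^{-|i-j|/(2\mu)}.$$

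For the third, fix $j$, and let $D$ multiply the coordinates labeled $i$ by $e^{s|i-j|}$. Block $(k,l)$ of $DMD^{-1}-M$ has norm at most $(e^{s|k-l|}-1)\mu e^{-|k-l|/\mu}$. For $s\le1/(2\mu)$, the Schur test gives $\|DMD^{-1}-M\|\lesssim s$.

We can thus choose $s\gtrsim1$, independent of $j$, such that $\|DM^{-1}D^{-1}\|\le2\|M^{-1}\|$. Block $(i,j)$ of this matrix is $e^{s|i-j|}(M^{-1})_{ij}$. ∎

**Lemma 6** (cf. [20]). For a matrix $X$ with row labels in $[0,f-1]$ and column labels in $[-p,f-1]$,

$$\|\mathcal PX\|\le(2+\lceil\log_2f\rceil)\|X\|.$$

*Proof.* The columns with negative labels form one submatrix. The diagonal blocks form a direct sum of submatrices. Group the blocks with $0\le j<i$ by the highest binary digit in which $i$ and $j$ differ. Each of these $\lceil\log_2f\rceil$ groups is again a direct sum of submatrices. Every piece has norm at most $\|X\|$. ∎

**Lemma 7** (Two-point and Fano bounds [23, Ch. 2]). Suppose $k\ge2$ probability laws have pairwise Kullback–Leibler divergences at most $s$. Every test among them has maximal error probability at least $1-(s+\log2)/\log k$. If $k=2$, the maximal error probability is at least $e^{-s}/4$.
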